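# When does stacking improve a kernel predictor? The exact risk of bootstrap stacking on a regular grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke asserted that stacking bootstrap replicates of the Priestley–Chao (PC) smoother is asymptotically no worse than using the smoother, but left the risk of the stack undetermined. We find its integrated mean-squared error, with leave-one-out weights, up to a factor $1+o(1)$. We assume a regular grid in any dimension $d$, errors with all moments, a nonzero and sufficiently regular regression function, a sufficiently smooth and rapidly decaying kernel, and a bandwidth $h$ in a polynomial range. The number $J$ of replicates may have any order up to $h^{-d}$, and may be larger under a spectral condition.

Two consequences follow. For $C^2$ functions vanishing to second order at the boundary, a nonnegative kernel, the bandwidth optimal for PC, and $J=o(h^{-d})$, the stack is worse than PC below an explicit threshold on $J$ and better above it. With a sufficiently smooth Matérn kernel and suitable $J$ and $h$, the stack attains the rate $n^{-2\beta/(2\beta+d)}$ for $\beta$-smooth functions supported inside the design region. For $\beta>2$, PC with the same kernel is limited to $n^{-4/(4+d)}$.

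**KEYWORDS** bootstrap, cross-validation, integrated mean-squared error, Priestley–Chao, stacking

## 1 | INTRODUCTION

An analyst who has fitted a smoother can refit it on $J$ bootstrap samples and combine the fits by stacking, that is, with least-squares weights chosen by cross-validation; see Wolpert [23], Breiman [2], and Ting and Witten [20]. The combination is harder to interpret than the smoother, so it is worth having only if it predicts better. Our question is how much better it predicts, if at all.

Le and Clarke [14] considered six predictors built from the linear model (LM), the PC smoother, and stacking (STK). For one explanatory variable, their Theorem 3.1 expands the mean-squared errors (MSEs) of LM, PC, PC-LM, and (STK,PC)-LM, the last two with unspecified constants. Their Theorem 3.2 asserts that the integrated MSE (IMSE) of (STK,PC) is asymptotically at most that of PC, and it leaves several other comparisons undecided. They give no expansion for (STK,PC) in any dimension, and their Section 3.2 identifies the nonlinearity of stacking as the obstacle.

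For a regular grid and errors with all moments, we remove this obstacle. Under conditions (C1)–(C4) below, Theorem 3.1 gives the IMSE of (STK,PC) to first order, including the effect of estimating the weights. Theorem 3.2 makes the formula explicit at the usual bandwidth, for $C^2$ functions vanishing to second order at the boundary, and treats the predictors that involve a linear model. It shows that the inequality in [14] fails for small $J$ and is strict for moderate $J$. Theorem 3.3 shows that, for Matérn kernels and smooth functions supported inside the design region, stacking improves the rate of convergence.

Other work on combining estimators answers different questions. Hansen and Racine [12], Bellec [1], and Peng [16] compare a combination with the best member, or the best combination, of a given list. Such results do not evaluate the benchmark when the list consists of bootstrap replicates. Chen, Klusowski, and Tan [4] prove a strict gain over model selection for nested projections, using penalized weights. Eaton et al. [11] study agreement between stacks of independently trained models. Boosting is known to reduce the bias of a smoother (Bühlmann and Yu [3], Di Marzio and Taylor [10]), but it does so by refitting residuals. We know of no earlier risk formula or rate improvement for stacked bootstrap replicates.

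Our main tool comes from the theory of random projections. Approximating a random projection by a ridge resolvent is an established idea; see Dereziński et al. [9], Cheng and Montanari [6], Defilippis et al. [8], and Cheng [5]. The concentration hypotheses in [6, 8, 9] exclude the Poisson-like tails of bootstrap counts, so we prove the version we need. Two further difficulties are specific to stacking. The regressors depend on the responses being fitted, and the final predictor differs from the leave-one-out fit.

Section 2 gives the projection lemma and defines the predictors. Section 3 states the results, Section 4 works out an example, and Section 5 discusses their scope. The three theorems are proved in the appendices.

## 2 | MOTIVATION

Given the data, bootstrap replicates are independent and identically distributed. Stacking them therefore projects the response onto a random subspace, and we begin with such projections.

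A prime denotes transposition and $|\cdot|$ the Euclidean norm. We write $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $c,C$ may change from line to line.

### 2.1 | A preliminary result

**Lemma 2.1.** *Let $a_1,\dots,a_J$ be independent copies of $a\in\mathbb R^n$, where $\Gamma=Eaa'$ has rank greater than $J$. Suppose that, for all $q\ge2$ and all symmetric $B$,*
$$\|a'Ba-\operatorname{tr}B\Gamma\|_q\le C_q\|\Gamma^{1/2}B\Gamma^{1/2}\|_F.\tag{1}$$
*Let $Q=(I+t\Gamma)^{-1}$, with $t>0$ chosen so that $\operatorname{tr}(I-Q)=J$, and let $V=\operatorname{tr}(Q-Q^2)$. Let $P$ project onto the orthogonal complement of the $a_j$. Fix $x$ and put $\mu=\min\{x'Qx,\,x'(I-Q)x\}$. For all $q,\zeta>0$, the following hold with $C$ depending only on $q$, $\zeta$, and the constants in (1).*

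1. *With probability at least $1-CV^{-q}$, we have $|x'Px-x'Qx|\le CV^{-1/20}\mu$.*
2. *With probability at least $1-CJV^{-q}$, the $a_j$ are linearly independent, and the least-squares coefficients $\alpha$ of $x$ on them satisfy $|\alpha|^2\le CV^{\zeta-1}t\mu$.*

*Proof.* Step 2 adapts the martingale interpolation of [6], and Step 3 uses the small-ball method of Koltchinskii and Mendelson [13]. We may assume that $V$ is large. Note that $V\le J$. Call an event *likely* if, for every $q$, it fails with probability at most $CV^{-q}$.

*Step 1: changing $t$.* Write $Q(t)=(I+t\Gamma)^{-1}$. An eigenvalue $p$ of $I-Q(t)$ has derivative $p(1-p)$ in $\log t$. Multiplying $t$ by $e^s$ changes each of $p$, $1-p$, and $p(1-p)$ by a factor of at most $e^{|s|}$. Hence, if $|u_0-J|\le V/2$, there is a $t_0$ with $\operatorname{tr}(I-Q(t_0))=u_0$ and
$$|\log(t_0/t)|\le 2|u_0-J|/V,\qquad |x'Q(t_0)x-x'Qx|\le C\mu|u_0-J|/V.\tag{2}$$

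*Step 2: exchanging the penalty for vectors.* Let $P_j$ project onto the orthogonal complement of $a_1,\dots,a_j$, and let $Q_j(t)=P_j(I+tP_j\Gamma P_j)^{-1}P_j$. Then
$$x'Q_j(t)x=\max_{w\in\operatorname{ran}P_j}\{2w'x-|w|^2-tw'\Gamma w\}.\tag{3}$$
For $F=Q_j(t)$ we have $F-F^2=tF\Gamma F$, $\operatorname{tr}(P_j-F)=t\operatorname{tr}F\Gamma$, and $t\Gamma^{1/2}F\Gamma^{1/2}\preceq I$. Also, for $a=a_{j+1}$, we have $Q_{j+1}(t)=F-Faa'F/(a'Fa)$ whenever $a'Fa>0$.

Take an integer $k\ge0$ and $m\ge V^{4/5}$ with $|k+m-J|\le V/2$. Choose $t_0$ for $u_0=k+m$, and define
$$Q_j=Q_j(t_j),\qquad u_j=\operatorname{tr}(P_j-Q_j),\qquad t_{j+1}=t_j(1-1/u_j).$$
Call this the $(k,m)$ run. We claim it is likely that $a_1,\dots,a_k$ are linearly independent and
$$|x'Q_kx-x'Q_0x|\le CV^{-3/10}\mu,\qquad m/2\le u_k\le2m,\qquad t_k\asymp tm/J.\tag{4}$$

For $B\in\{xx',Q_0,I-Q_0\}$, put $\mu_B=\min\{\operatorname{tr}BQ_0,\operatorname{tr}B(I-Q_0)\}$. For the last two choices, $\mu_B\le eV$. Stop the run when the vectors first become dependent, or when $|\operatorname{tr}B(Q_j-Q_0)|>V^{-3/10}\mu_B$ for one of these $B$. Before stopping, and for $j\le k$,
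$$u_j=n-j-\operatorname{tr}Q_j=u_0-j+O(V^{7/10}),\qquad \operatorname{tr}B(Q_j-Q_j^2)\le2\mu_B.\tag{5}$$

Condition on the past. Put $F=Q_j(t_{j+1})$, $a=a_{j+1}$, $X=t_{j+1}a'FBFa$, and $U=t_{j+1}a'Fa$. An eigenvalue $r$ of $Q_j$ becomes $r/(1-(1-r)/u_j)$ in $F$. Therefore $\nu:=EX=\operatorname{tr}B(F-F^2)\le3\mu_B$ and $EU=u_j+O(1)$. When $U>0$,
$$\operatorname{tr}B(Q_{j+1}-Q_j)=\nu/u_j+O(\nu/u_j^2)-X/U.$$
By (1), $\|X\|_q\le C\nu$ and $\|U-u_j\|_q\le C\sqrt{u_j}$. Thus $U\ge u_j/2$ except with probability $Cu_j^{-q/2}$, and this event preserves linear independence. On it, the increment equals the martingale difference $(\nu-X)/u_j$ plus a remainder of $L^q$ norm at most $C\mu_Bu_j^{-3/2}$.

By (5) and the Burkholder and Minkowski inequalities, the maximum of the stopped martingale has $L^q$ norm at most $C\mu_Bm^{-1/2}\le C\mu_BV^{-2/5}$. So does the sum of the absolute remainders. Markov's inequality now shows that the run is likely to reach time $k$ without stopping. Finally, (5) gives $\sum_{j<k}\log(1-1/u_j)=\log(m/u_0)+O(1)$. This proves (4).

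*Step 3: further vectors.* Suppose (4) holds. Let $\hat\Gamma$ be the average of $a_ja_j'$ over $M$ further vectors, where $m\le c_0M$ for a small constant $c_0$. We claim it is likely that
$$|w|^2+t_kw'\hat\Gamma w\ge c\,(|w|^2+t_kw'\Gamma w)\quad\text{for all }w\in\operatorname{ran}P_k.\tag{6}$$
It suffices to consider $w'\Gamma w=1$ and $|w|^2\le t_k$. For such $w$, (1) and the Paley–Zygmund inequality give $E\min(|a'w|,1)\ge c_1>0$. Also $(w'z)^2\le2t_kz'Q_kz$ for every $z$, so the Rademacher average of these linear functions is at most $\sqrt{2u_k/M}\le2\sqrt{c_0}$. By symmetrization, contraction, and the bounded differences inequality, with probability at least $1-e^{-cM}$ the sample mean of $\min(|a_j'w|,1)$ is at least $c_1/2$ for all such $w$. This gives (6).

*Step 4: Clause 1.* Let $k\in\{J-1,J\}$ and $m=V^{4/5}$. Since $P_k\succeq Q_k$, the $(k,m)$ run and (2) give $x'P_kx\ge x'Qx-CV^{-1/5}\mu$.

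For the upper bound, take $M=\lceil V^{9/10}\rceil$ and $l=k-M$, and use the $(l,m)$ run. Define $\hat Q$ as $Q_l$ with $\hat\Gamma$ in place of $\Gamma$. By (3) and (6), $P_k\preceq\hat Q\preceq CQ_l$. With $w=Q_lx$ and $\Delta=t_l(\hat\Gamma-\Gamma)$, the resolvent identity gives
$$x'P_kx\le x'Q_lx-w'\Delta w+C|Q_l^{1/2}\Delta w|^2.$$
The first term is at most $x'Qx+CV^{-1/10}\mu$. Moreover, $t_lw'\Gamma w=x'(Q_l-Q_l^2)x\le C\mu$. So $w'\Delta w$ and $Q_l^{1/2}\Delta w$ are averages of $M$ conditionally independent centered terms, with $L^q$ norms at most $C\mu$ and $C\sqrt{m\mu}$, respectively. By Rosenthal's inequality in Hilbert space [17], the last two terms have $L^q$ norm at most $C\mu(M^{-1/2}+m/M)\le CV^{-1/10}\mu$. Markov's inequality proves Clause 1, and also the same bound for $P_-:=P_{J-1}$.

*Step 5: Clause 2.* Take $M=\lfloor V/4\rfloor$ and the $(J-1-M,c_0M)$ run. Every $w\in\operatorname{ran}P_-$ has $w'\hat\Gamma w=0$, so (4) and (6) give $\|P_-\Gamma P_-\|\le CJ/(tV)$.

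Now take the $(J-1,V/4)$ run, and write $t_-\asymp tV/J$ and $Q_-$ for its final values. Since $t_-\|P_-\Gamma P_-\|\le C$, Step 4, (2), and (4) give
$$t_-x'P_-\Gamma P_-x\le Cx'(P_--Q_-)x\le C\mu.$$
By (1), it is likely that $(a_J'P_-x)^2\le CV^\zeta\mu/t_-$ and $a_J'P_-a_J\ge a_J'Q_-a_J\ge cV/t_-$. As $\alpha_J=a_J'P_-x/(a_J'P_-a_J)$, we obtain $\alpha_J^2\le CV^{\zeta-1}t\mu/J$. Symmetry and a union bound finish the proof. □

### 2.2 | The six predictors

Let $\Omega=[0,1]^d$ and $n=N^d$. The design points $x_i$ are the centers of the $n$ congruent subcubes of $\Omega$, and $Y_i=f(x_i)+\varepsilon_i$. In matrix expressions, a function stands for its vector of values at the design points. Put
$$D=h^{-d},\qquad K_h(z)=DK(z/h),\qquad S_{ik}=K_h(x_i-x_k)/n,\qquad L=S-\delta I,$$
where $\delta=K(0)D/n$. Thus $L$ has zero diagonal.

#### 2.2.1 | PC and its stack

The PC predictor [18] is $\hat Y_{\rm PC}(x)=n^{-1}\sum_iK_h(x-x_i)Y_i$. Let $W_1,\dots,W_J$ be the count vectors of independent bootstrap samples of size $n$. The replicate $\hat Y_{{\rm PC},j}$ is obtained by replacing $Y$ with the entrywise product $W_j\circ Y$.

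To leave out observation $i$, we delete all its copies. The leave-one-out values of replicate $j$ then form the vector $a_j=L(W_j\circ Y)$. With $A=(a_1,\dots,a_J)$, define
$$\hat\alpha\in\arg\min_{|\alpha|\le n}|Y-A\alpha|^2,\qquad \hat Y_{\rm STK,PC}=\sum_j\hat\alpha_j\hat Y_{{\rm PC},j}.\tag{7}$$
The loose bound $|\alpha|\le n$ serves only to control expectations. Without it, the stack is unchanged by an invertible linear transformation of the replicates and their leave-one-out values, such as orthonormalization.

#### 2.2.2 | Predictors involving the linear model

Let $H$ denote least-squares fitting of an affine function on the design. LM is $HY$. PC-LM and (STK,PC)-LM apply $H$ to the fitted values of PC and (STK,PC); fitting a linear model after smoothing was studied by Cristóbal et al. [7]. STK,(PC-LM) applies (7) to the replicates $HS(W_j\circ Y)$, again setting $W_{ji}=0$ to leave out observation $i$.

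#### 2.2.3 | Risks

We use $MSE(\hat Y(x))=E(\hat Y(x)-f(x))^2$ and $IMSE(\hat Y)=E\|\hat Y-f\|^2$. Expectations are over both the errors and the bootstrap.

## 3 | COMPARING THE RISKS

### 3.1 | A general formula

Put $v=f^2+\sigma^2$ and $\Sigma=L\operatorname{diag}(v)L$. Define the nonrandom quantities $t$, $R$, $V$, and $T$ by
$$R=(I+t\Sigma)^{-1},\qquad\operatorname{tr}(I-R)=J,\qquad V=\operatorname{tr}(R-R^2),\qquad T=\operatorname{tr}(LRL).$$
The dimension, $f$, $K$, and the error law are fixed, while $h$ and $J\ge1$ may depend on $n$. We use four conditions.

- **(C1)** The errors are i.i.d., with mean zero, variance $\sigma^2>0$, and all moments finite.
- **(C2)** $K$ is even and continuous, and $\int K=1$. The kernel and its weak derivatives of order at most $d$ are bounded by $Ce^{-|z|/C}$.
- **(C3)** $f\not\equiv0$ is Hölder of some order $\beta>0$ on $\Omega$, and $n^{1-2\beta/d}=o(J+D)$.
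- **(C4)** For some $c>0$ and all large $n$, $t$ exists, $D\ge n^c$, $(1+t)D\le n^{1-c}$, and $V\ge c\min(J,D)$.

For $d=1$, (C2) covers all symmetric, compactly supported Lipschitz kernels. The rate condition in (C3) is automatic when $\beta\ge d/2$. No boundary condition is imposed on $f$.

**Theorem 3.1.** *(IMSE of the stack). Assume (C1)–(C3), and define*
$$\rho_n=\frac{\sigma^2J}{n}+\frac1n\min_{s\in\mathbb R}\Big\{(f-sLf)'R(f-sLf)+s^2\big(\sigma^2T+1/t\big)\Big\}.\tag{8}$$

1. *Under (C4), $IMSE(\hat Y_{\rm STK,PC})=(1+o(1))\rho_n$.*
2. *Under (C4), fix $\theta,q>0$. For large $n$, with probability at least $1-n^{-q}$, $\hat\alpha$ is the unique minimizer over $\mathbb R^J$ and $\big|\,\|\hat Y_{\rm STK,PC}-f\|^2-\rho_n\big|\le\theta\rho_n$.*
3. *Condition (C4) holds whenever $n^c\le D\le n^{1-c}$ for some $c>0$ and $J=O(D)$.*

*Proof.* See Appendix A. □

### 3.2 | The usual bandwidth

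Let $\hat K(\omega)=\int K(z)e^{-2\pi i\omega'z}dz$, $\kappa=\int K^2$, and $b(x)=\frac12\int z'\nabla^2f(x)z\,K(z)\,dz$. For $\gamma\ge0$, let $t_\gamma$ solve
$$\int_\Omega\int_{\mathbb R^d}\frac{t_\gamma v(x)\hat K(\omega)^2}{1+t_\gamma v(x)\hat K(\omega)^2}\,d\omega\,dx=\gamma.\tag{9}$$
Let $\theta_\gamma$ minimize $\int_\Omega(b-\theta f)^2/(1+t_\gamma v)$ over $\theta$, and put $b_\gamma=(b-\theta_\gamma f)/(1+t_\gamma v)$. For $\gamma=0$, these give $t_0=0$ and $\theta_0=\langle b,f\rangle/\|f\|^2$.

Let $\mathcal H$ be the $L^2(\Omega)$ projection onto affine functions. We write $o_2(h^2)$ for a random function whose mean square is $o(h^4)$, uniformly on $\Omega$.

**Theorem 3.2.** *(Explicit expansions). Assume (C1) and (C2). Suppose $f\not\equiv0$, extended by zero, is $C^2$ on $\mathbb R^d$. Let $h\asymp n^{-1/(d+4)}$ and $Jh^d\to\gamma\in[0,\infty)$.*

1. *Up to $o(h^4)$, $IMSE(\hat Y_{\rm STK,PC})$ equals*
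$$h^4\int_\Omega\frac{(b-\theta_\gamma f)^2}{1+t_\gamma v}+\frac1{nh^d}\left\{\sigma^2\gamma+\sigma^2\iint\frac{\hat K^2}{1+t_\gamma v\hat K^2}+\frac{\kappa(\sigma^2+\|f\|^2)}J\right\}.$$
2. *If $J$ is fixed and $x$ is an interior point, then*
$$MSE(\hat Y_{\rm STK,PC}(x))=h^4b_0(x)^2+\frac{\kappa}{nh^d}\Big(\sigma^2+\frac{v(x)}J\Big)+o(h^4).$$
3. *We have $\hat Y_{\text{(STK,PC)-LM}}=\mathcal Hf+h^2\mathcal Hb_\gamma+o_2(h^2)$. Hence*
$$MSE=(f-\mathcal Hf)^2-2h^2(f-\mathcal Hf)\mathcal Hb_\gamma+o(h^2),\qquad IMSE=\|f-\mathcal Hf\|^2+h^4\|\mathcal Hb_\gamma\|^2+o(h^4).$$
4. *The expansions in Clause 3, with $0$ in place of $b_\gamma$, hold for LM and PC-LM. They also hold for STK,(PC-LM) when $J$ is fixed and $\mathcal Hf\ne0$.*

*Proof.* See Appendix B. □

**Corollary 3.1.** *(Comparisons). In Theorem 3.2, suppose also that $K\ge0$. Then $c_f=\langle b,f\rangle^2/(\|b\|^2\|f\|^2)$ lies in $(0,1]$, and the following hold.*

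1. *If $h$ minimizes the leading terms of $IMSE(\hat Y_{\rm PC})$ and $J=o(h^{-d})$, then*
$$\frac{IMSE(\hat Y_{\rm STK,PC})}{IMSE(\hat Y_{\rm PC})}=1+\frac{d\,c_f}{d+4}\Big(\frac{J_*}J-1\Big)+o(1),\qquad J_*=\frac4{d\,c_f}\Big(1+\frac{\|f\|^2}{\sigma^2}\Big).\tag{10}$$
2. *If $\gamma$ is large enough, the stack eventually has larger IMSE than each of its components.*
3. *If $\gamma=0$ and $\mathcal Hf\neq0$, the IMSE of (STK,PC)-LM exceeds that of LM by $(1+o(1))h^4\theta_0^2\|\mathcal Hf\|^2>0$.*

*Proof.* Integration by parts gives $\langle b,f\rangle=-\frac12\iint(z'\nabla f(x))^2K(z)\,dz\,dx<0$. By (B2) and the variance calculation in Appendix B.2,
$$IMSE(\hat Y_{\rm PC})=h^4\|b\|^2+\sigma^2\kappa/(nh^d)+o(h^4),$$
and a single replicate has the additional term $\kappa(\sigma^2+\|f\|^2)/(nh^d)$. The optimal bandwidth satisfies $nh^{d+4}=d\sigma^2\kappa/(4\|b\|^2)$. Substitution in Theorem 3.2 gives Clauses 1 and 3, and the term $\sigma^2\gamma/(nh^d)$ gives Clause 2. □

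**Remark 1.** For a fixed $J<J_*$, (10) reverses the inequality between (STK,PC) and PC in Theorem 3.2 of [14]. Every fixed $J$ lies below $J_*$ when the signal is strong enough. The reversal persists for unconstrained weights, by Clause 2 of Theorem 3.1. For fixed $J$, the inequality in [14] is correct in our setting if its right side is read as the IMSE of one bootstrap replicate.

**Remark 2.** For $d=1$, Theorems 3.1 and 3.2 hold with the same proofs for the grid $x_i=(i-1)/(n-1)$ of [14]. Each point still lies in its own cell, and the lattice approximations acquire only an additional $O(1/n)$ error.

### 3.3 | Faster rates

For an integer $r\ge d+1$, the Matérn kernel is defined by $\hat K(\omega)=(1+4\pi^2|\omega|^2)^{-r}$. It is a positive, second-order kernel that satisfies (C2).

**Theorem 3.3.** *(Stacking improves the rate). Assume (C1), and let $K$ be this kernel. Let $f\not\equiv0$ be Hölder of order $\beta\in(0,2r)$, with compact support in $(0,1)^d$.*

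1. *If $J\asymp n^{d/(2\beta+d)}$ and $h^{-d}\asymp J^{1-\beta/(2r)}$, then (C4) holds and*
$$IMSE(\hat Y_{\rm STK,PC})\asymp n^{-2\beta/(2\beta+d)}.$$
2. *If $\beta>2$, then for every bandwidth sequence with $h\to0$ and $nh^d\to\infty$, eventually $IMSE(\hat Y_{\rm PC})\ge cn^{-4/(4+d)}$.*

*Proof.* See Appendix C. □

The exponent in Clause 1 is the optimal one for $\beta$-smooth regression; see Stone [19]. Every $\beta>0$ is covered by taking $r$ large enough.

### 3.4 | Reading the formulas

Informally, a replicate is PC plus bootstrap noise, and the stack uses these two parts differently. When $J$ is much smaller than $h^{-d}$, it can only average the noise and rescale PC. Rescaling removes the part of the bias parallel to $f$, while averaging leaves a variance proportional to $1/J$. Their balance is the threshold $J_*$.

Once $J$ reaches the order $h^{-d}$, the noise terms span enough directions to act as a regression basis. They absorb bias at a cost of $\sigma^2/n$ each, so $J$ becomes a smoothing parameter. This basis is as smooth as the kernel. That is why Theorem 3.3 needs a smooth kernel but no higher-order vanishing moments.

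## 4 | A WORKED EXAMPLE

Take $d=1$, a nonnegative kernel satisfying (C2), and
$$f(x)=\sin^4(\pi x)=(3-4\cos2\pi x+\cos4\pi x)/8.$$
The squared norms of $f$ and its first two derivatives are $17.5/64$, $10(2\pi)^2/64$, and $16(2\pi)^4/64$. Hence $c_f=10^2/(17.5\cdot16)=5/14$. If $\|f\|^2=4\sigma^2$, then $J_*=56$, and (10) gives the following exact limits.

| $J$ | 5 | 10 | 56 | $J\to\infty$, $Jh\to0$ |
|---|---|---|---|---|
| IMSE of (STK,PC) relative to PC | $121/70$ | $93/70$ | $1$ | $13/14$ |

Stacking ten replicates thus increases the asymptotic risk by about a third.

## 5 | DISCUSSION

In the setting studied here, whether stacking helps depends on the number of replicates. Too few add variance, a moderate number improves the constant, and a suitably growing number can improve the rate. Under Theorem 3.2, all four predictors involving the linear model retain the approximation error $\|f-\mathcal Hf\|^2$.

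Our assumptions differ from those of [14] in two main ways. We require all moments of the errors, where [14] assumes a variance. For $d\ge2$ we use a fixed grid, where [14] turns to random designs. We have not treated random designs, Nadaraya–Watson replicates, or a data-driven choice of $J$ and $h$.

## APPENDIX A. PROOF OF THEOREM 3.1

### A.1 Conventions and tools

An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec Z$, or $X=O_\prec(Z)$, if $|X|\le n^\zeta Z$ is overwhelming for every $\zeta>0$. Other bounds on random quantities are also meant to hold on overwhelming events. For a random $o(1)$, this is required for every fixed tolerance. In particular, $\max_i|Y_i|\prec1$.

Put $\eta_i=Y_i^2-v(x_i)$, $\xi_j=W_j-\mathbf 1$, and $\Xi=(\xi_1,\dots,\xi_J)$. We use four facts.

**(T1)** A polynomial $p$ of bounded degree in the errors satisfies $\|p\|_q\le C_q\|p\|_2$, uniformly in $n$ (hypercontractivity; see [15, Section 3]). Hence $p\prec\|p\|_2$. Minkowski's inequality extends this to vector-valued polynomials.

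**(T2)** For independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le B$, the matrix Bernstein inequality [21] states that
$$P\big(\|\textstyle\sum X_i\|\ge y\big)\le2n\exp\big\{-y^2/(2\|\textstyle\sum EX_i^2\|+2By/3)\big\}.$$

**(T3)** Suppose $F_i$ is a scalar or vector polynomial of degree at most two in $(\varepsilon_k)_{k\ne i}$. Then $E|\sum_i\eta_iF_i|^2\le C\sum_iE|F_i|^2$. Indeed, the Hoeffding components of $\eta_iF_i$ are indexed by sets of size at most three that contain $i$. Each set therefore receives at most three contributions.

**(T4)** For deterministic matrices $M$,
$$\big\||M\xi_j|\big\|_q\le C_q\|M\|_F,\qquad\|\xi_j'M\xi_j-E\xi_j'M\xi_j\|_q\le C_q\|M\|_F.$$
To see this, write $\xi_j=\sum_{k=1}^nE_0e_{I_k}$, where $E_0=I-\mathbf 1\mathbf 1'/n$ and the $I_k$ are independent and uniform. Rosenthal's inequality [17] bounds $E|M\xi_j|^q$ by $C_q\{(\sum_i|ME_0e_i|^2)^{q/2}+\sum_i|ME_0e_i|^q\}$, which proves the first bound.

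In the quadratic form, the diagonal terms in $k$ have centered sum $\sum_i(E_0ME_0)_{ii}\xi_{ji}$. By decoupling [22, Section 6.1], the remaining terms have $L^q$ norm at most $4\|\xi_j'M\tilde\xi\|_q$, where $\tilde\xi$ is an independent copy. The first bound controls both parts.

### A.2 Deterministic bounds

Put $\vartheta=(1+t)D/n\le n^{-c}$. Since $h\to0$ and $Nh\to\infty$, Riemann sums and the Schur test give, for every continuous $\varphi$,
$$\|L\|\le C,\qquad|Le_i|^2\le CD/n,\qquad\|L\|_F^2\asymp D,\qquad|L\varphi-\varphi|=o(\sqrt n).\tag{A1}$$
Also $\sigma^2L^2\preceq\Sigma\preceq CL^2$. Hence $J\asymp V\asymp tD$ when $t\le1$, and $cD\le J\le CtD$ when $t>1$. With (C4), it follows that
$$J\le C\vartheta n,\qquad T\asymp J/t,\qquad\|LRL\|\le \frac C{1+t}\le \frac{CT}D,\qquad \frac tV\le \frac{C(1+t)}D.\tag{A2}$$

Define the quadratic form
$$\Phi(x)=\min_s\{(x-sLf)'R(x-sLf)+s^2(\sigma^2T+1/t)\},$$
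so that $n\rho_n=\sigma^2J+\Phi(f)$. Then
$$c(J+D)\le n\rho_n\le Cn.\tag{A3}$$
Taking $s=0$ gives the upper bound. The lower bound needs proof only when $t\le1$, in which case $R\succeq cI$ and $T\asymp D$. For small $|s|$ the first term in $\Phi(f)$ is at least $cn$, and otherwise the second is at least $cD$.

### A.3 Four estimates

Let $\Pi$ project onto the columns of $A$, and put $P=I-\Pi$. Until the constraint is checked in A.6, $\hat\alpha$ denotes the unconstrained minimizer. We shall show that $A$ has full column rank and that, for deterministic $x$,
$$x'Px=(1+o(1))\Phi(x),\qquad\varepsilon'\Pi\varepsilon=\sigma^2J+o(J+D),\tag{A4}$$
$$x'\Pi\varepsilon=o(|x|\sqrt{J+D}),\qquad|\hat\alpha|^2\prec n\rho_n(1+t)/D.\tag{A5}$$
By orthogonality, (A4) implies
$$|\Pi Y-f|^2=f'Pf+\varepsilon'\Pi\varepsilon=(1+o(1))n\rho_n.\tag{A6}$$

Put $\bar a=LY=E(a_j\mid Y)$. Uniformly in $s$,
$$(x-s\bar a)'R(x-s\bar a)=(1+o(1))\{(x-sLf)'R(x-sLf)+s^2\sigma^2T\}.\tag{A7}$$
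Indeed, (T1) and (A2) give $\varepsilon'LRL\varepsilon-\sigma^2T\prec\|LRL\|_F\le CT/\sqrt D$. The vectors $R^{1/2}(x-sLf)$ lie in a deterministic space of dimension at most two. The projection of $R^{1/2}L\varepsilon$ onto that space is $O_\prec(\sqrt{T/D})$, so the cross term is negligible.

### A.4 Few replicates: $J<D^{1/4}$

Put $\tau=\operatorname{tr}\Sigma\asymp D$. Here $R=I+o(1)$ and $1/t=(1+o(1))\tau/J$. Write $A\alpha=s\bar a+Z\alpha$, where $s=\sum_j\alpha_j$ and $Z=L\operatorname{diag}(Y)\Xi$.

The columns of $Z$ have conditional mean square $\sum_iY_i^2|Le_i|^2-|\bar a|^2/n=\tau+O_\prec(\sqrt D)$. Thus (T4) gives
$$\|Z'Z-\tau I\|\prec J\sqrt D,\qquad|Z'y|\prec\sqrt J\,|Ly|$$
for each vector $y$ determined by $Y$. Apply the second bound to an orthonormal basis of the span of $x$ and $\bar a$. Uniformly in $\alpha$, we obtain
$$|x-A\alpha|^2=(1+o(1))\{|x-s\bar a|^2+\tau|\alpha|^2\}.\tag{A8}$$
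For given $s$, the minimum of $|\alpha|^2$ is $s^2/J$. With (A7), this proves the first part of (A4).

Taking $x=0$ gives $|A\alpha|^2\ge c(ns^2+D|\alpha|^2)$, so $A$ has full rank. Since $\operatorname{tr}L=0$, we have $\varepsilon'\bar a\prec\sqrt n$. Also $|Z'\varepsilon|\prec\sqrt{JD}$. Therefore
$$\varepsilon'\Pi\varepsilon=\max_{\alpha\ne0}(\varepsilon'A\alpha)^2/|A\alpha|^2\prec J.$$
As $J<D^{1/4}$, this proves the second part of (A4) and the first part of (A5). Finally, (A6) and (A8) give $D|\hat\alpha|^2\le Cn\rho_n$.

### A.5 Many replicates: $J\ge D^{1/4}$

Given $Y$, the $a_j$ are i.i.d. with second moment
$$\Gamma=\Sigma_Y+(1-1/n)\bar a\bar a',\qquad\Sigma_Y=L\operatorname{diag}(Y_i^2)L.$$
They satisfy (1) with absolute constants. To check this, write $a_j'Ba_j=W_j'MW_j$. The squared Frobenius norm in (1) equals
$$\|E_0ME_0\|_F^2+2|E_0M\mathbf 1|^2+(\mathbf 1'M\mathbf 1)^2,$$
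and (T4) applies to the linear and quadratic terms in $\xi_j$.

*Replacing $Y_i^2$ by its mean.* Put
$$R_Y=(I+t\Sigma_Y)^{-1},\qquad\Delta=t(\Sigma_Y-\Sigma),\qquad w_i=\sqrt t\,R^{1/2}Le_i,\qquad G=\sqrt t\,LR,$$
and let $G_i'$ be the rows of $G$. Then
$$|w_i|^2+|G_i|^2\le C\vartheta,\qquad\sum_iw_iw_i'\preceq\sigma^{-2}I,\qquad\sum_i|G_i|^2\le V/\sigma^2,\qquad\sum_iG_{ii}^2\le C\vartheta J.\tag{A9}$$
The last bound uses the zero diagonal of $L$. It gives $G_{ii}=-\sqrt t\,e_i'L(I-R)e_i$, and hence $G_{ii}^2\le C\vartheta(I-R)_{ii}$.

Now $R^{1/2}\Delta R^{1/2}=\sum_i\eta_iw_iw_i'$. Truncating the $\eta_i$ at $n^\zeta$ and applying (T2) shows that its norm is $O_\prec(\sqrt\vartheta)$. Consequently,
$$(1-o(1))R\preceq R_Y\preceq(1+o(1))R.\tag{A10}$$
We also use the identity $R-R_Y=R\Delta R-R\Delta R_Y\Delta R$. By (T1) and (A9),
$$\operatorname{tr}R\Delta R=\sum_i\eta_i|G_i|^2\prec\sqrt{\vartheta V},\qquad\|R^{1/2}\Delta R\|_F^2=\Big\|\sum_i\eta_iw_iG_i'\Big\|_F^2\prec\vartheta V.$$
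Thus $\operatorname{tr}(I-R_Y)=J+o(V)$.

Next write $g=G\varepsilon$ and $g_i=g_i^\circ+G_{ii}\varepsilon_i$, so that $g_i^\circ$ does not involve $\varepsilon_i$. By (T1), (T3), and (A9), both $\sum_i\eta_i(g_i^\circ)^2$ and $|\sum_i\eta_ig_i^\circ w_i|$ are $O_\prec(\sqrt{\vartheta J})$. The omitted terms satisfy
$$\sum_i|\eta_i|\,|g_i^2-(g_i^\circ)^2|\prec\sum_i(|G_i||G_{ii}|+G_{ii}^2)\le C\sqrt\vartheta J,\qquad\Big|\sum_i\eta_iG_{ii}\varepsilon_iw_i\Big|^2\prec\vartheta J.$$
Therefore
$$\varepsilon'R\Delta R\varepsilon=\sum_i\eta_ig_i^2=o(J),\qquad|R^{1/2}\Delta R\varepsilon|^2=\Big|\sum_i\eta_ig_iw_i\Big|^2\prec\vartheta J.\tag{A11}$$
Since $\varepsilon'(I-R)\varepsilon=\sigma^2J+O_\prec(\sqrt J)$, we conclude that $\varepsilon'(I-R_Y)\varepsilon=\sigma^2J+o(J)$.

*Including the mean $\bar a$.* Put $t_*=t(1-1/n)$. Then
$$Q:=(I+t\Gamma)^{-1}=R_Y-\frac{R_Y\bar a\bar a'R_Y}{1/t_*+\bar a'R_Y\bar a}.$$
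By (A7) and (A10),
$$x'Qx=\min_s\{(x-s\bar a)'R_Y(x-s\bar a)+s^2/t_*\}=(1+o(1))\Phi(x).\tag{A12}$$
The same two relations give $\bar a'R_Y\bar a\ge\frac12f'LRLf\ge cn/(1+t)$. Consider
$$\varepsilon'R_Y\bar a=\varepsilon'RLf+\varepsilon'RL\varepsilon-\varepsilon'R\Delta R_Y\bar a.$$
The first term is $O_\prec((f'LRLf)^{1/2})$. The second is $O_\prec(\sqrt{JD})$, because $|\operatorname{tr}RL|=|\operatorname{tr}(I-R)L|\le C\sqrt{JD}$ and $\|RL\|_F\le C\sqrt D$. By (A11), the third is $O_\prec((\vartheta J\,\bar a'R_Y\bar a)^{1/2})$. Hence
$$(\varepsilon'R_Y\bar a)^2/(\bar a'R_Y\bar a)\prec1+\vartheta J.$$
Combining these bounds with $R-R_Y=R_Y\Delta R$ and $x'(I-R)\varepsilon\prec|x|$ gives
$$\varepsilon'(I-Q)\varepsilon=\sigma^2J+o(J),\qquad x'(I-Q)\varepsilon\prec|x|\sqrt{1+\vartheta J}.\tag{A13}$$

*Applying the lemma.* The rank-one term changes the trace by at most one, so $\operatorname{tr}(I-Q)=J+o(V)$. The same comparison between the traces for $\Gamma$ and $\Sigma$ holds at $2t$. For $y\ge0$,
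$$\frac{2y}{1+2y}-\frac y{1+y}\asymp\frac y{(1+y)^2},$$
so $\operatorname{tr}(Q-Q^2)\asymp V\ge cD^{1/4}$. By Step 1 of Lemma 2.1, the parameter in that lemma exists and equals $t(1+o(1))$.

Apply the lemma conditionally on $Y$. For each $y$ determined by $Y$, it gives
$$y'Py=(1+o(1))y'Qy,\qquad y'\Pi y=(1+o(1))y'(I-Q)y.$$
With (A12) and (A13), this proves (A4). Normalizing $|x|^2=J$ and taking $y=\varepsilon\pm x$ proves the first part of (A5). Clause 2 of the lemma, applied separately to $f$ and $\varepsilon$, gives full rank and $|\hat\alpha|^2\prec tn\rho_n/V$. By (A2), this is the second part of (A5).

### A.6 From the leave-one-out fit to the predictor

Put $\hat s=\sum_j\hat\alpha_j$ and $u=\hat sY+\operatorname{diag}(Y)\Xi\hat\alpha$. The stack is $\hat Y(x)=n^{-1}\sum_iK_h(x-x_i)u_i$, and its values on the design are $Su=\Pi Y+\delta u$.

We have $|\xi_j|^2\prec n$, $E\xi_j\xi_j'\preceq I$, and $J\le n$. Truncation and (T2) therefore give $\|\Xi\|^2\prec n$. From $\hat s\bar a=\Pi Y-L\operatorname{diag}(Y)\Xi\hat\alpha$ and $|\bar a|^2\ge cn$, we get $\hat s\prec1+|\hat\alpha|$. By (A3) and (A5),
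$$(D/n)^2|u|^2/n\prec(D/n)^2(1+|\hat\alpha|^2)\prec\vartheta\rho_n.\tag{A14}$$
Together with (A6), this yields $|Su-f|^2/n=(1+o(1))\rho_n$.

It remains to pass from the design to $\Omega$. For a function $e$, let $[e]_k$ be the $L^2$ norm of its derivatives of order $k$. The Sobolev–Poincaré inequality on each cell, followed by interpolation on $\Omega$, gives
$$\big|\,\|e\|-|e|/\sqrt n\,\big|\le C\sum_{k=1}^dN^{-k}[e]_k\le\theta\|e\|+C_\theta N^{-d}[e]_d\tag{A15}$$
for every $\theta>0$ and all large $N$.

Extend $f$ as a Hölder function, and mollify it at scale $1/N$ using enough vanishing moments. By (C3) and (A3), the result $f_N$ satisfies
$$\sup|f-f_N|+N^{-d}[f_N]_d\le CN^{-\min(\beta,d)}=o(\sqrt{\rho_n}).$$
By (C2), the Schur test, and (A14), we also have $N^{-d}[\hat Y]_d\le C(D/n)|u|/\sqrt n=o(\sqrt{\rho_n})$. Applying (A15) to $e=\hat Y-f_N$ proves $\|\hat Y-f\|^2=(1+o(1))\rho_n$.

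By (A3), (A5), and (C4), $|\hat\alpha|^2\prec n^2/D^2$. The constraint in (7) is therefore inactive, which proves Clause 2. On every event, the constrained stack is bounded by $Cn^3\max_i|Y_i|$. By Cauchy–Schwarz, the exceptional event contributes $o(\rho_n)$ to the expectation. This proves Clause 1.

### A.7 Spectral limits and Clause 3

Suppose $h\to0$ and $Nh\to\infty$. For continuous $F$ and $\varphi$, we claim that
$$\frac{\operatorname{tr}\Sigma F(\Sigma)}D\to\iint v\hat K^2F(v\hat K^2),\qquad\frac{\operatorname{tr}LF(\Sigma)L}D\to\iint\hat K^2F(v\hat K^2),\tag{A16}$$
$$|F(\Sigma)\varphi-F(v)\varphi|=o(\sqrt n).\tag{A17}$$
By (A1) and the Weierstrass theorem, it suffices to treat monomials. For these, (A17) follows by iterating (A1).

Uniform continuity of $v$ and the Schur test give $\|L\operatorname{diag}(v)-\operatorname{diag}(v)L\|\to0$. Keep the two outer factors $L$ in each trace and commute the inner factors. Each trace then becomes $\operatorname{tr}(\operatorname{diag}(v^k)L^{2l})+o(D)$, with $l=k$ or $l=k+1$. The entries $(n/D)(L^{2l})_{ii}$ are bounded Riemann sums. Uniformly on compact subsets of the interior, they converge to $K^{*2l}(0)=\int\hat K^{2l}$. This proves (A16).

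By (C2), $\hat K$ is real analytic with $\hat K(0)=1$, so it is nonzero almost everywhere. The left side of (9) therefore increases continuously and strictly from $0$ to $\infty$. By (A16), $J/D\to\gamma$ implies $t\to t_\gamma$. Likewise, $J=O(D)$ implies that $t$ exists and is bounded. Then $V\ge J/(1+t\|\Sigma\|)\ge cJ$, which proves Clause 3. □

## APPENDIX B. PROOF OF THEOREM 3.2

Here $D\asymp nh^4\asymp n^{d/(d+4)}$. Since $1-4/d<d/(d+4)$, conditions (C3) and (C4) hold. Exceptional events are negligible in mean square, as in A.6.

### B.1 The IMSE of (STK,PC)

Suppose $\varphi$ and its derivatives of order $k\le d$ are bounded by $C\ell^{-k}De^{-|y-x|/(Ch)}$. The Euler–Maclaurin formula, applied one coordinate at a time, gives
$$n^{-1}\sum_y\varphi(y)-\int\varphi=O((N\ell)^{-d}),\tag{B1}$$
where the sum is over the infinite lattice extending the design. Apply this, with $\ell=h$, to the kernel times each term in the second-order Taylor expansion of $f$. Uniformly in $x$,
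$$E\hat Y_{\rm PC}(x)=f(x)+h^2b(x)+o(h^2)+O(D/n).\tag{B2}$$
Since $\delta=O(D/n)=O(h^4)$, we get $Lf=f+h^2b+o(h^2)$ in every coordinate.

In the definition of $\Phi$, put $s=1-\theta h^2$. For $x=f+h^2\varphi$ with $\varphi$ continuous, the minimizing $\theta$ is bounded. This is because $R\succeq cI$, $f\not\equiv0$, and the value at $s=1$ is $O(nh^4)$. Thus (A17) gives
$$\Phi(f+h^2\varphi)=nh^4\min_\theta\int\frac{(b-\varphi-\theta f)^2}{1+t_\gamma v}+\sigma^2T+\frac1t+o(D).\tag{B3}$$
The limit of $T/D$ is given by (A16). If $\gamma=0$, then $J=(1+o(1))t\operatorname{tr}\Sigma$, so $1/(tD)=\kappa J^{-1}\int v+o(1)$. If $\gamma>0$, both sides of this last relation tend to zero. Taking $\varphi=0$ proves Clause 1.

### B.2 The MSE of (STK,PC)

Let $J$ be fixed. By (A6)–(A8), $\hat\alpha$ minimizes
$$|f-sLf|^2+s^2(\sigma^2T+\tau/J)+\tau|\alpha-s\mathbf 1/J|^2$$
to within $o(D)$. The first two terms form a quadratic in $s$, with leading coefficient at least $cn$ and minimizer $1-\theta_0h^2+o(h^2)$. Hence $\hat s=1-\theta_0h^2+o(h^2)$ and $\hat\alpha_j=1/J+o(1)$.

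Put $Z_j=\hat Y_{{\rm PC},j}-\hat Y_{\rm PC}$, which has mean square $O(h^4)$. Then
$$\hat Y_{\rm STK,PC}=(1-\theta_0h^2)\hat Y_{\rm PC}+J^{-1}\sum_jZ_j+o_2(h^2).$$
Given $Y$, the $Z_j$ are independent and centered. At an interior point,
$$EZ_j(x)^2=n^{-2}\sum_iK_h(x-x_i)^2v(x_i)-n^{-1}E\hat Y_{\rm PC}(x)^2=(\kappa v(x)+o(1))D/n,$$
and $\operatorname{Var}\hat Y_{\rm PC}(x)=(\kappa\sigma^2+o(1))D/n$. With (B2), this proves Clause 2.

### B.3 The predictor (STK,PC)-LM

Let $\varphi$ be affine. Applying (A4) and (B3) to $f\pm h^2\varphi$ and subtracting gives
$$\varphi'Pf/n=-h^2\langle\varphi,b_\gamma\rangle+o(h^2).$$
Now $Su-f=-Pf+\Pi\varepsilon+\delta u$. By (A5) and (A14), the last two terms contribute $o(h^2)$ to $\varphi'(Su-f)/n$. The midpoint rule gives $Hf-\mathcal Hf=O(N^{-2})=o(h^2)$. Taking $\varphi$ in a basis of the affine functions proves Clause 3. The IMSE has no cross term because $f-\mathcal Hf$ is orthogonal to affine functions.

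### B.4 LM, PC-LM, and STK,(PC-LM)

The affine functions $H\varepsilon$ and $HS\varepsilon$ have mean square $O(1/n)$. Two integrations by parts give $\mathcal Hb=0$. With (B2), this proves Clause 4 for LM and PC-LM.

For STK,(PC-LM), let $\Lambda$ be the diagonal part of $HS$. Its entries are $O(1/n)$. Uniformly on compact subsets of the interior, $n\Lambda_{ii}=1+12|x_i-\mathbf 1/2|^2+o(1)$. For weights $\alpha$ with sum $s$, put $u=sY+\operatorname{diag}(Y)\Xi\alpha$. The predictor is $HSu$, and the leave-one-out fit is $z=HSu-\Lambda u$. For fixed $J$, uniformly in $\alpha$,
$$|HSu-sHf|\le o(\sqrt D)|s|+O_\prec(|\alpha|),\tag{B4}$$
$$|\Lambda u|\asymp|(I-H)\Lambda u|\asymp|\alpha|/\sqrt n,\qquad Y'(I-H)\Lambda u\prec|s|+|\alpha|/\sqrt n.\tag{B5}$$
Relation (B4) and the last bound follow from (T4) and the expansion of PC-LM. For the norm equivalences, put $y=n\Lambda Y$, so that $|y|^2\asymp n$ and $\max_i|y_i|\prec1$. By (T4), the vectors $y\circ\xi_j$ have Gram matrix $|y|^2I+O_\prec(\sqrt n)$. Their images under $H$ have norm $O_\prec(1)$, and their inner products with $(I-H)y$ are $O_\prec(\sqrt n)$. Since $|s|\le\sqrt J|\alpha|$, the equivalences follow.

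Up to a constant, the stacking criterion is
$$|HY-Hz|^2+|(I-H)\Lambda u|^2+2Y'(I-H)\Lambda u,$$
which is $o(D)$ at $\alpha=e_1$. At the unconstrained minimizer, $|Hz|\le|Y|$. Since $|Hf|\ge c\sqrt n$, (B4) and (B5) give $s\prec1+|\alpha|/\sqrt n$. Comparing the two values of the criterion yields
$$|HY-Hz|^2+c|\alpha|^2/n\le o(D)+O_\prec(1+|\alpha|/\sqrt n).$$
Both terms on the left are therefore $o(D)$. In particular, the constraint is inactive, and $|HSu-HY|\le|Hz-HY|+|\Lambda u|=o(\sqrt D)$. This proves Clause 4. □

## APPENDIX C. PROOF OF THEOREM 3.3

### C.1 The spectrum and condition (C4)

We first show that the ordered eigenvalues of $S$ satisfy
$$\lambda_k\asymp(1+k/D)^{-2r/d},\qquad1\le k\le n.\tag{C5}$$
For a vector $u$, put $\tilde u(\omega)=\sum_ju_je^{-2\pi i\omega'x_j}$. With integrals over $[-N/2,N/2]^d$,
$$|u|^2=\frac1n\int|\tilde u|^2,\qquad u'Su=\frac1n\int\psi|\tilde u|^2,\qquad\psi(\omega)=\sum_{k\in\mathbb Z^d}\hat K(h(\omega+Nk))\asymp(1+h|\omega|)^{-2r}.$$

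For the lower bound, take the $l^d$ product sine eigenvectors of the discrete Dirichlet Laplacian whose indices are at most $l\le N$. On their span, $\int|\omega|^2|\tilde u|^2\le Cl^2\int|\tilde u|^2$. At least half of the Fourier mass therefore lies in $|\omega|\le Cl$, and the minimax principle gives $\lambda_{l^d}\ge c(1+hl)^{-2r}$.

For the upper bound, periodize $K_h$ with period two. This changes $S$ by $O(De^{-c/h})$, which is smaller than every power of $n^{-1}$. The resulting matrix is a principal submatrix of a circulant with eigenvalues $\psi(\omega)$, for $\omega\in(\mathbb Z/2)^d\cap[-N/2,N/2)^d$. Interlacing proves (C5).

Put $t_1=(J/D)^{4r/d}\asymp n/J$. The ordered eigenvalues of $\Sigma$ are comparable to the ordered numbers $(\lambda_k-\delta)^2$, and $nt_1\delta^2=O(D^2/J)=o(J)$. For each fixed $M>0$ and large $n$, it follows that
$$\operatorname{tr}\{I-(I+Mt_1\Sigma)^{-1}\}\asymp\sum_k\min(1,Mt_1\lambda_k^2)\asymp M^{d/(4r)}J,$$
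with constants independent of $M$. Hence $t$ exists and $t\asymp n/J$.

For $J\le k\le2J$ we have $t(\lambda_k-\delta)^2\asymp1$, so $V\ge cJ$. Also $(1+t)D/n\asymp J^{-\beta/(2r)}$, and $D$ grows as a power of $n$. Thus (C4) holds. Condition (C3) holds because $1-2\beta/d<d/(2\beta+d)$.

### C.2 The rates

Taking $s=0$ in (8), and using $\Sigma\succeq\sigma^2L^2$, gives
$$\sigma^2J\le n\rho_n\le\sigma^2J+\min_u\{|f-Lu|^2+|u|^2/(t\sigma^2)\}.\tag{C6}$$

Let $\ell=J^{-1/d}$. Mollify $f$ at scale $\ell$ with a smooth, compactly supported kernel that has enough vanishing moments. For large $n$, the result $f_\ell$ is supported inside $\Omega$, and $\sup|f-f_\ell|\le C\ell^\beta$. Its derivatives of order $k$ are $O(1+\ell^{\beta-k})$.

Put $u=(1-h^2\sum_j\partial_j^2)^rf_\ell$. This function is supported inside $\Omega$, and $K_h*u=f_\ell$. Since $(h/\ell)^{2r}\asymp\ell^{-\beta}$, its derivatives of order $k\ge0$ are $O(\ell^{-k})$. By (B1), in every coordinate,
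$$Lu=f_\ell+O((N\ell)^{-d})+O(\delta)=f_\ell+O(J/n).$$
As $\ell^{2\beta}\asymp J/n$ and $t\asymp n/J$, both terms in the minimum in (C6) are $O(J)$. Hence $\rho_n\asymp J/n$, and Theorem 3.1 proves Clause 1.

For Clause 2, $f$ is $C^2$, and $b\not\equiv0$ because $\langle b,f\rangle<0$. Expansion (B2) holds whenever $h\to0$ and $D/n\to0$. The integrated variance of PC is $(\sigma^2\kappa+o(1))D/n$, which dominates the square of the $O(D/n)$ term in (B2). Therefore
$$IMSE(\hat Y_{\rm PC})\ge c\{h^4+1/(nh^d)\}\ge cn^{-4/(4+d)}.\qquad\square$$
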